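# Count-Only Bonuses in Nonparametric Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$NN-UCB algorithm of Guan and Jiang adds to each arm's $k$-NN estimate a bonus that depends on how often the arm has been pulled, and not on the context. We ask which such bonuses work. We show that every decreasing bonus shared by the arms has linear regret on some Lipschitz instance, which disproves the published regret bound. We then give a heavy-tailed bonus that attains the minimax rate $\widetilde O(T^{\frac{1+D}{2+D}})$ with two arms, where $D$ is the context dimension. With three or more arms, its regret and its total bonus grow with exponent
$$1-\frac{1}{1+\sqrt{D^2+3D+3}}.$$
Finally, we show that this exponent is a sharp threshold for $D\ge2$: any count-only bonus whose total grows with a smaller exponent has linear regret on some instance.

## Introduction

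In a multi-armed bandit, a learner repeatedly pulls one of $K$ arms and sees only that arm's reward. Upper confidence bound (UCB) strategies pull the arm with the largest estimated reward plus a bonus, and the bonus shrinks as the arm is pulled.

In a contextual bandit, the rewards also depend on an observed context. For Lipschitz rewards in dimension $D$, the minimax regret exponent is $\frac{1+D}{2+D}$. The standard algorithms that attain it track their uncertainty separately in each part of the context space.

Guan and Jiang (2018) proposed something simpler: estimate each arm by $k$-NN regression and add a bonus that depends only on the arm's total number of pulls. Such a bonus is a subsidy schedule that can be posted before any context is seen. They state that it attains the minimax rate. Their proof, however, applies an error bound for i.i.d. samples to the contexts at which an arm was chosen, and those are not i.i.d.

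In this paper, we keep their algorithm and let the bonus sequence be arbitrary. Can a count-only bonus work at all, and how much bonus must be paid?

We first show that the bonus cannot be decreasing. The most pulled arm would then have the smallest bonus, and so would never explore.

We then multiply a decreasing bonus by heavy-tailed factors, drawn once before the game. With two arms, this recovers the minimax rate.

A third arm changes the answer. An arm that is competitive only on a small region is pulled slowly and keeps a large bonus for a long time. It can keep a second arm out of that region while the second arm uses up its bonus elsewhere, against a third. Overcoming this costs a polynomial factor, whose exponent we determine for every $D\ge2$.

## Setup

There are $K\ge2$ arms. Contexts $x_t$ are drawn i.i.d. from a distribution $\mu$ with compact support $\mathcal X\subset\mathbb R^D$. The learner pulls $I_t\in[K]$ and observes $f_{I_t}(x_t)+\xi_t$.

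**Assumption 1** (Lipschitz rewards). Each $f_i:\mathcal X\to[-1,1]$ is $L$-Lipschitz.

**Assumption 2** (Noise). The $\xi_t$ are i.i.d., independent of the contexts, and satisfy $\mathbb E e^{\lambda\xi_t}\le e^{\nu^2\lambda^2/2}$ for all $\lambda$.

**Assumption 3** (Mass of balls). $\mu(B(x,\rho))\ge c_0\rho^D$ for all $x\in\mathcal X$ and $0<\rho\le1$.

Write $f_*=\max_if_i$ and $\Delta_i=f_*-f_i$. The regret is $R_T=\sum_{t\le T}\Delta_{I_t}(x_t)$. We use the exponents
$$a_0=\frac1{2+D},\qquad \kappa=2a_0=1-Da_0,\qquad a_*=\frac1{1+\sqrt{D^2+3D+3}}.$$
We have $\frac1{3+D}<a_*<a_0$, and $a_*$ is the positive solution of
$$a+\frac{a^2}{1+aD}=a_0.\tag{1}$$

Let $T_i$ be the *count* of arm $i$, its number of pulls before the current round. Following Guan and Jiang, set $k(n)=\lfloor n^\kappa\rfloor$. The estimate $\widehat f_i(x)$ is the average reward of the $k(T_i)$ samples of arm $i$ nearest to $x$, with ties broken by age.

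**Definition 1** (Bonus table). A bonus table is an array of numbers $\sigma_i(n)\ge0$, for $i\in[K]$ and $n\ge M_0$, fixed before the first round. It may be random, with rows independent of each other, of the contexts and of the noise. Its *budget* is
$$\mathcal B(n)=\mathbb E\sum_i\sum_{M_0\le m\le n}\sigma_i(m).$$

**Algorithm 1** ($k$NN-UCB with a bonus table)

1. Parameters: $M_0\ge1$ and a table $\sigma$.
2. Warm-up: pull each arm $M_0$ times.
3. In every later round, pull the arm with the largest *index* $\widehat f_i(x_t)+\sigma_i(T_i)$, breaking ties by a fixed order.

The budget $\mathcal B(T)$ bounds the expected total bonus of the arms pulled in $T$ rounds. This total is the quantity by which a UCB analysis bounds the regret.

We need two standard martingale facts.

**Lemma 1.** Let $(X_t)$ be an adapted sequence.

(a) If $X_t\in[0,1]$ has conditional mean $p_t$, then with probability at least $1-2e^{-\lambda}$ all partial sums satisfy $\sum X_t\le2\sum p_t+\lambda$ and $\sum p_t\le2\sum X_t+2\lambda$.

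(b) Let $\pi\le1$. If $X_t\in\{-1,0,1\}$ and the conditional probability of $-1$ is at most $\pi$ times that of $+1$, then the probability that some partial sum is negative is at most $\pi$.

*Proof.* Apply Ville's inequality to the supermartingales $e^{\sum(X_t-2p_t)}$, $e^{\sum(p_t/2-X_t)}$ and $\pi^{\sum X_t}$. ∎

## Decreasing Bonuses

**Theorem 1** (Linear regret). There is a fixed $\mu$, uniform on two balls, for which the following holds. Let all arms use the same deterministic sequence $\sigma$, with $\sigma(n)=\min_{M_0\le m\le n}\sigma(m)$ for all large $n$. Then there are noiseless $1$-Lipschitz rewards for which $\liminf R_T/T>0$ with probability at least $0.95$.

**Remark 1.** This covers every nonincreasing bonus. It also covers Guan and Jiang's bonus $M_1\sqrt{\log n\log(nK/\delta)}\,n^{-a_0}$ for all $M_0\ge2$ and $M_1>0$. Their Theorem 3 is therefore false.

*Proof.* Let $H$ and $W$ be balls of radii $1$ and $99^{-1/D}$ with centres at distance $6$, so that $\mu(H)=0.99$. Let $z$ be the centre of $W$. For small $\epsilon$, set
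$$f_1=1\ \text{ on }H,\qquad f_1(x)=\max\{\epsilon-|x-z|,\,-2\epsilon\}\ \text{ on }W.$$
All other arms have reward $0$. Let $Z=B(z,3\epsilon)$, and let $S_H,S_W,S_Z$ be the numbers of samples of arm 1 in these sets.

While $S_H\ge S_W$, we have $S_H\ge\lceil T_1/2\rceil\ge k(T_1)$, so $\widehat f_1=1$ on $H$. Arm 1 then wins on $H$ whenever it wins anywhere. By Lemma 1(b), $S_H\ge S_W$ forever with probability at least $98/99$.

Choose $m\ge M_0$ such that, for $n\ge m$, $\sigma(n)$ is the running minimum and is below $1+\inf\sigma$. Another arm can be pulled in $H$ only while its count is below $m$. By the law of large numbers, there is a $t_0$ independent of $\epsilon$ such that, with probability at least $0.97$, arm 1 has the largest count and the smallest bonus in every round after $t_0$. In those rounds it can win at $x$ only if $\widehat f_1(x)\ge0$.

With probability tending to $1$ as $\epsilon\to0$, no context falls in $Z$ by round $t_0$. Afterwards, write $k=k(T_1)$ and consider two cases.

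- If $S_W\ge k$ and $S_Z\le k/2$, then $\widehat f_1\le-\epsilon/2$ on $W$, and arm 1 is not pulled there.
- If $S_W<k$, then $\widehat f_1$ is constant on $W$, so any new sample in $W$ is uniform on $W$.

By Lemma 1(b), with probability tending to $1$, at no time do more than half of the samples from the second case lie in $Z$. By induction, $S_Z\le k/2$ forever.

Thus arm 1 is pulled in $W$ at most $t_0+k(T)=o(T)$ times by round $T$. Every other context in $B(z,\epsilon/2)$ costs at least $\epsilon/2$. ∎

## Regret Analysis for a Heavy-Tailed Bonus

In this section, $a=a_0$ if $K=2$, and $a=a_*$ if $K\ge3$.

**Algorithm 2** (Heavy-tailed table)

1. Set $p=3D+13$ and $\gamma_r=r^p2^{-ar}$.
2. Draw $U_i$ uniformly from $[1,2]$ and $\zeta_{i,n}$ uniformly from $(0,1)$, all independently.
3. Set $Y_{i,n}=\min\{n,\max\{1,1/(2\zeta_{i,n})\}\}$.
4. For $2^r\le n<2^{r+1}$, set $\sigma_i(n)=U_i\gamma_rY_{i,n}$.

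**Theorem 2** (Upper bound). This table has budget $\widetilde O(n^{1-a})$. Let $\delta>0$ and $M_0=2^{r_0}$, where $r_0$ is sufficiently large depending on $D,K,L,c_0,\nu,\delta$. Then with probability at least $1-\delta$, for all $T\ge2$,
$$R_T\le2KM_0+C\,T^{1-a}\log^{p+4}T,$$
where $C$ depends on the same parameters.

**Remark 2.** For two arms this is the minimax rate up to logarithmic factors. The algorithm does not use the horizon.

The budget bound follows from $\mathbb EY_{i,n}\le1+\log n$. For the regret bound, $c$ and $C$ denote constants independent of $r_0$, and $o(\cdot)$ refers to $r_0\to\infty$. Put $e_r=\gamma_r/r^3$. Then
$$2^{-(1-\kappa)r}e_r^{-D}\le r^{-(p-3)},\qquad p-3>3/a+1.\tag{2}$$
We use the following terms for rounds after the warm-up.

- Arm $i$ is in *epoch* $r$ if $2^r\le T_i<2^{r+1}$. Its current epoch is $r_i$.
- Arm $i$ is *at baseline* if its current factor $Y$ equals $1$. Its bonus is then $\beta_{i,r}=U_i\gamma_r$.
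- Let $V_i(z)=\mu\{\Delta_i\le z\}$ and $v_{i,r}=V_i(\beta_{i,r}+3e_r)$. The latter is nonincreasing in $r$.
- Arm $i$ is *live* in epoch $r$ if $\min\Delta_i\le\beta_{i,r}+2e_r$. In that case $v_{i,r}\ge ce_r^D$, and the arm is live in all earlier epochs.
- The *level-$r$ cells* are the Voronoi cells of a maximal $e_r/(16L)$-separated subset of $\mathcal X$. Each has mass at least $ce_r^D$, and every $f_i$ and $\Delta_i$ varies on it by at most $e_r/4$.
- A pull of arm $i$ is *thin* at level $r$ if the arm has fewer than $k(T_i)$ samples in the level-$r$ cell of $x_t$. Among its first $n$ pulls, an arm has at most $k(n)$ thin ones per cell.

The main obstacle is that a large bonus stays in place until its arm is pulled, and may block other arms in the meantime. The next lemma handles this: the fact that an arm has not been pulled is evidence that its bonus is small. Let $\mathcal F_t$ be generated by the $U_i$ and by the contexts, arms, rewards and *bonuses of the pulled arms* before round $t$.

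**Lemma 2** (Unspent bonuses). Given $\mathcal F_t$, all arms are at baseline with probability at least $2^{-K}$. If $I_{t-1}=i$ and $1\le y\le T_i$, then with conditional probability at least $2^{-K}/y$, arm $i$ has factor at least $y$ and all other arms are at baseline. Both events are conditionally independent of $x_t$.

*Proof.* The history constrains the current factor of arm $j$ only through the rounds that $j$ has lost at its current count. Each such round gives an $\mathcal F_t$-measurable upper bound on this factor, because the winning index is recorded. The current factors are therefore conditionally independent, and each has its original law conditioned on an initial interval. This can only increase $\Pr(Y=1)=1/2$. The factor of an arm that was just pulled is unconstrained, and $\Pr(Y\ge y)\ge1/(2y)$. ∎

**Lemma 3** (Good event). With probability at least $1-\delta/2$, the following hold for all arms $i$ and all $r\ge r_0$.

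(a) $v_{i,r}\le2V_i(\beta_{i,r}-3e_r)$.

(b) For all $t$, the average noise in $\widehat f_i(x_t)$ has magnitude at most $C\sqrt{\log(2t)/k(T_i)}$. In epoch $r$, this is at most $e_r/4$ whenever $t\le2^{4r/\kappa}$.

(c) In epoch $r$, row $i$ has at least $2^r/3$ baseline entries, and its entries sum to at most $r^42^r\gamma_r$.

*Proof.* (a) Write $e=e_r$ and $g=\min\Delta_i$. Call $\beta$ bad if $V_i(\beta+3e)>2V_i(\beta-3e)$. No $\beta<g-3e$ is bad. For $\beta\ge g+4e$ we have $V_i(\beta-3e)\ge ce^D$, so a $6e$-separated set of bad values in this range has at most $Cr$ elements. The bad set thus has length at most $Cre$. Hence $\beta_{i,r}$ is bad with probability at most $C/r^2$.

(b) Condition on the table and on all contexts. For $m,k\le t$, take the $m$ earlier contexts nearest to $x_t$, and sum the noise over the first $k$ of these rounds in which $i$ is pulled. This is a martingale sum with at most $k$ sub-Gaussian terms. The noise in $\widehat f_i(x_t)$ comes from one of these sums. Take a union bound over $(t,i,m,k)$.

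(c) Use Hoeffding's inequality and Markov's inequality, respectively. ∎

*Proof of Theorem 2.* We apply Lemma 1(a), with filtration $(\mathcal F_t)$ and $\lambda=r^2$, to sums indexed by an arm, an epoch $r$, and possibly a cell of level at most $r$. There are at most $Cr2^r$ such sums for each $r$. So all these bounds and Lemma 3 hold together with probability at least $1-\delta$. We work on this event.

Give each arm a level $w_i$. If $K\ge3$, let $w_i=r_i$. If $K=2$ and $j$ is the other arm, let
$$w_i=\min\{r_i,\max\{r_j,\lceil r_i/4\rceil\}\}.$$
Levels never decrease over time. We prove two statements about the start of each round $t$.

- **(S)** If arm $i$ is live in its current epoch, then $t\le2^{3r_i}$.
- **(H)** If $t\le2^{3r_i}$, then every level-$w_i$ cell that meets $\{\Delta_i\le2\gamma_{w_i}\}$ contains at least $k(2^{r_i+1})$ samples of arm $i$.

If $x_t$ lies in a cell covered by (H), then
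$$|\widehat f_i(x_t)-f_i(x_t)|\le e_{w_i}/2.\tag{3}$$
Assume (S) and (H) in all rounds before $\tau$. Steps 1 and 2 concern these rounds.

**Step 1: Pulled arms are nearly optimal.** Let $j=I_t$, and let $i\ne j$ be a top arm at $x_t$. Arm $i$ is live, so by (3) its index is at least $f_*(x_t)-e_{w_i}/2+\gamma_{r_i}$. Either $w_i=r_i$ or $w_i\ge r_j$. Therefore
$$\Delta_j(x_t)\le\sigma_j(T_j)+|\widehat f_j(x_t)-f_j(x_t)|+e_{r_j}/2.\tag{4}$$
This also holds when $j$ is itself top.

Call a pull of $j$ in epoch $s$ *regular* if $\Delta_j(x_t)\le\beta_{j,s}+e_s$. Suppose that $j$ completes epoch $s$ at a round $t\le2^{4s/\kappa}$. By (4), each of its baseline pulls in that epoch is regular or thin at level $s$. By (2), only $o(2^s)$ are thin. So it makes at least $2^s/4$ regular pulls. It is thus live in epoch $s$, and Lemma 1(a) gives
$$t\,v_{j,s}\ge c2^s.\tag{5}$$

**Step 2: Live arms advance.** We claim that if arm $i$ is live and in epoch $s$ at round $t$, then
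$$t\,v_{i,s}\le Cs^{3/a}2^s,\qquad\text{and hence}\qquad t\le2^{(1+aD)s}.\tag{6}$$

Let $G$ be the union of the level-$s$ cells that meet $\{\Delta_i\le\beta_{i,s}-3e_s\}$. By Lemma 3(a), $\mu(G)\ge v_{i,s}/2$. Consider a round $t'\in(K2^{s+2},t]$ with $x_{t'}\in G$. Arm $i$ is then live in an epoch $s'\le s$. Also $w_i=s'$, since for $K=2$ the other arm has the larger count. Because $\beta_{i,s'}-e_{s'}/2$ decreases in $s'$, (3) shows that the index of $i$ is at least $f_*(x_{t'})+2e_s$.

Suppose that the winner of this round is at baseline, in epoch $u$. Then the pull is thin at level $s$, or $2\gamma_u>e_s$. Otherwise $u>s$, and the winning index would be at most $f_*(x_{t'})+3e_s/2$. The inequality $2\gamma_u>e_s$ forces $2^u\le Cs^{3/a}2^s$. Counting both kinds of pulls and using Lemmas 1(a) and 2,
$$(t-K2^{s+2})\,\mu(G)\le Cs^{3/a}2^s+Ck(t)e_s^{-D}\mu(G).$$
Since $t\ge2^s$, the last term is $o(t\mu(G))$ by (2). This proves the first part of (6). The second follows from $v_{i,s}\ge ce_s^D$ and (2).

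Applying (6) at round $\tau-1$ gives (S) at $\tau$, because $aD<1$. In the first round after the warm-up, (S) is immediate.

**Step 3: Competing baselines are small.** To prove (H) at $\tau$, fix an arm $i$ with epoch $r$ and level $w$ at that round, where $\tau\le2^{3r}$. If $r=r_0$, the warm-up supplies enough samples, by (2) and Lemma 1(a).

Otherwise, let $\mathcal T$ be the set of rounds in which $i$ is in epoch $r-1$, and let $t_1$ be the last of them. All of them exceed $2^{r-1}$. By Step 1, arm $i$ is live during $\mathcal T$. Set
$$h=\begin{cases}r^4\gamma_w,&K=2,\\ r^{p+1}2^{-ar/(1+aD)},&K\ge3.\end{cases}$$
We claim that throughout $\mathcal T$,
$$\gamma_{w_i}\le h,\qquad\text{and}\qquad\gamma_{r_j}\le h\ \text{ for every live arm }j.\tag{7}$$

By (6), live arms have epoch at least $(r-1)/(1+aD)\ge(r-1)/2$ during $\mathcal T$. This proves (7) for $K\ge3$. It also proves it for $K=2$ when $w=\lceil r/4\rceil$, since then $w_i\ge w-1$ during $\mathcal T$. The case $K=2$, $w=r_0$ is immediate.

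In the remaining case, the other arm $j$ has completed epoch $w-1\ge r/4$. It did so by round $2^{r+2}$, since there are only two arms. By Step 1, it is live in that epoch and $v_{j,w-1}\ge c2^{w-r}$. If it is in an epoch $u<w$ during $\mathcal T$, then (6) gives $2^w\le Cr^{3/a}2^u$, so $\gamma_u\le Cr^3\gamma_w\le h$. Since $w_i\ge\min\{r-1,r_j\}$ during $\mathcal T$, (7) follows.

**Step 4: A cell is rarely blocked.** Let $Q$ be a level-$w$ cell that meets $\{\Delta_i\le2\gamma_w\}$. During $\mathcal T$, either $w_i=w$, or $w_i<w$ and $Q\subseteq\{\Delta_i\le2\gamma_{w_i}\}$. So for $t\in\mathcal T$ with $x_t\in Q$, (3) and (7) give
$$f_*(x_t)-4h\le\widehat f_i(x_t)\le f_*(x_t)+h.\tag{8}$$
Define the $\mathcal F_t$-measurable blocked set
$$O_t=\{x\in Q:\ \widehat f_j(x)+\beta_{j,r_j}>f_*(x)+3h\ \text{ for some }j\ne i\}.$$

Suppose that $x_t\in O_t$ and that the winner $j$ is at baseline. Its index exceeds $f_*(x_t)+3h$, so $j\ne i$ by (8). We claim that $T_j<2^{\kappa r}$ or the pull is thin at level $w$. If not, Lemma 3(b) applies, and the index is at most
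$$f_*(x_t)-\Delta_j(x_t)+\beta_{j,r_j}+(e_w+e_{r_j})/4.$$
This is at most $f_*(x_t)+3h$, by (7) if $j$ is live and by the definition of live if it is not.

There are therefore at most $Ct_1^\kappa$ such rounds in $\mathcal T$. Lemmas 1(a) and 2 give $\sum_{\mathcal T}\mu(O_t)\le Ct_1^\kappa$. Put $\phi_t=\mu(O_t)/\mu(Q)$. By Lemma 1(a), (6) and (2),
$$\sum_{\text{regular pulls of }i\text{ in }\mathcal T}\phi_t\le Cv_{i,r-1}t_1^\kappa e_w^{-D}+r^2\le Cr^{3/a}2^rt_1^{\kappa-1}e_r^{-D}+r^2=o(2^r).$$
A pull of $i$ does not change $O_t$. So at least $c2^r$ rounds $t\in\mathcal T$ satisfy both $I_{t-1}=i$ and $\phi_t\le1/2$.

**Step 5: The cell is sampled.** For $t\in\mathcal T$, let $A_t$ be the event that $x_t\in Q$ and that either $I_t=i$ or $\widehat f_i(x_t)<f_*(x_t)-4h$. This event is $\mathcal F_{t+1}$-measurable. It occurs whenever $x_t\in Q\setminus O_t$, arm $i$ has bonus at least $8h$, and the other arms are at baseline. By Lemma 2 and Step 4,
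$$\sum_{t\in\mathcal T}\Pr(A_t\mid\mathcal F_t)\ \ge\ c\,2^r\,\frac{\gamma_r}{h}\,e_w^D\ \ge\ c\,r^{(p-3)D-4}\,2^{\kappa r}.$$
For $K=2$, the last step uses $\gamma_w\ge\gamma_r$ and $a=a_0$. For $K\ge3$, it uses $1-a+\frac a{1+aD}-aD=\kappa$, which is (1).

By Lemma 1(a), $A_t$ occurs at least $k(2^{r+1})$ times. By (8), each occurrence is a pull of $i$ in $Q$. This proves (H) and completes the induction.

**Step 6: Summing the regret.** We sum (4), bounding each round's regret also by $2$. By Lemma 3, the bonuses, the terms $e_{r_j}$ and the noise contribute at most $CT^{1-a}\log^{p+4}T$.

The bias is at most $L$ times the $k$-NN radius. For $\rho\le1$, partition $\mathcal X$ into at most $C\rho^{-D}$ sets of diameter at most $\rho$. In each set, an arm has at most $k(T)$ pulls with radius above $\rho$. The bias therefore contributes at most
$$C\int_0^1\min\{T,\,T^\kappa\rho^{-D}\}\,d\rho\le CT^{1-a_0}\log T.\qquad∎$$

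## The Budget Threshold

Define
$$\bar a=\begin{cases}a_0,&K=2,\\ a_*,&K\ge3,\ D\ge2,\\ (\sqrt{22}-2)/9,&K\ge3,\ D=1.\end{cases}$$

**Theorem 3** (Lower bound). Let $\theta<1-\bar a$, let $M_0$ be arbitrary, and let the table have budget $O(n^\theta)$. Then there is a noiseless instance with $L=1$ and $c_0=32^{-D}$ on which $\liminf R_T/T>0$ with probability at least $c(\theta,D)>0$. If the table is deterministic, the probability can be made at least $0.99$.

**Remark 3.** Theorems 2 and 3 match unless $D=1$ and $K\ge3$. In that case the threshold exponent lies between $0.701$ and $0.726$, still above the minimax exponent $2/3$. The instance has a density that is bounded below, but not uniformly bounded above.

*Proof.* Fix $a\in(\bar a,1-\theta)$ close enough to $\bar a$ that $b:=a/(1+aD)<a_0$, and that $a<a_0$ if $K\ge3$. By Markov's inequality and the Borel–Cantelli lemma along powers of two, almost surely
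$$\sum_i\sum_{m\le N}\sigma_i(m)\le N^{1-a}\quad\text{for all large }N.\tag{9}$$
We will send a scale $n$ to infinity. With probability $1-o(1)$, (9) holds for all $N\ge\log n$. Fix a small $\eta>0$, and write $X\lesssim Y$ for $X\le n^{C\eta}Y$, with $C$ depending only on $a$ and $D$.

**Step 1: Choosing the scale.** Let $F_i(m)=\min_{M_0\le m'\le m}\sigma_i(m')$ and $q=\eta/20$. Let $A$ be the infimum, possibly infinite, of those $A'$ for which
$$\limsup_m\Pr\big(F_i(m)<m^{-A'}\big)\le q\quad\text{for every }i.$$
By (9), $A\ge a$. Put $\alpha=\min\{A,a_0+2\eta\}-\eta$. Since $\alpha<A$, some arm, say arm 1, satisfies
$$\Pr\big(F_1(n)<n^{-\alpha}\big)>q\tag{10}$$
for infinitely many $n$. We take $n$ along this sequence.

Call $A\ge a_0+2\eta$ Case I, and $A<a_0+2\eta$ Case II. For small $\eta$, Case II requires $K\ge3$. In that case $a-\eta\le\alpha<a_0+\eta$, and for all large $m$,
$$\Pr\big(F_3(m)\ge m^{-\alpha-2\eta}\big)\ge1-2q.\tag{11}$$

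**Step 2: The instance.** Put $\epsilon=n^{-\alpha}$, $\omega=n^{-b}$ and $m_1=\lfloor(2\omega)^{-1/(a_0+3\eta)}\rfloor$. Then $\epsilon=o(\omega)$. Draw $g$ uniformly from $[\epsilon,2\epsilon]$. The support consists of four balls of radius $\epsilon$ centred on a line, and $\mu$ is uniform on each.

| Ball | Centre | Mass | $f_1$ | $f_3$ (Case II) |
|---|---|---|---|---|
| $Z_+$ | $0$ | $\epsilon^D$ | $g$ | $0$ |
| $Z_-$ | $10\epsilon$ | $\epsilon^D\log n$ | $-3g$ | $0$ |
| $W$ | $30\epsilon$ | $n^\eta m_1^{-Da_0}$ | $-g$ | $0$ |
| $H$ | $3\omega$ | the rest | $-g$ | $-\omega$ |

All other arms have reward $0$. The rewards are $1$-Lipschitz, and $\omega^D\le\mu(W)\lesssim\omega^D$.

To check Assumption 3, use the ball containing $x$ when $\rho\le32\epsilon$. For larger $\rho$, $B(x,\rho)$ contains $W$ or $H$. For $\rho\ge4\omega$, it contains all of $\mathcal X$.

Let $Z=Z_+\cup Z_-$, and let $S_\pm$ be the numbers of samples of arm 1 in $Z_\pm$. Say that arm 1 is *hidden* while
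$$S_+\le S_-\qquad\text{and}\qquad S_++S_-\le\min\{k(T_1),\,T_1-k(T_1)\}.$$
We study the process up to the first time this fails, conditionally on the table and on $g$.

A query in $H$ uses samples from $Z$ last. A query in $W$ uses $Z_-$ before $Z_+$. A query in $Z$ uses all samples in $Z$ first. Hence $\widehat f_1\le-g$ everywhere, with equality on $H$, and $\widehat f_1$ is constant on $Z$. In Case II, $\widehat f_3$ is constant on $H$, and is constant and maximal on $W\cup Z$. All estimates are nonpositive, and arm 2 has a nonnegative index. It follows that:

- (i) The winner is the same throughout $Z$.
- (ii) If arm 1 wins on $Z$, it wins on $H$.
- (iii) In Case II, if arm 3 wins on $H$, it wins on $W\cup Z$.
- (iv) Arm 1 is pulled at count $m\ge M_0$ only if $F_1(m)\ge g$.

By (i) and Lemma 1(b), the condition $S_+\le S_-$ fails with probability at most $1/\log n$. It remains to bound $S_++S_-$. Steps 3 and 4 treat Case II.

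**Step 3: Arm 3 blocks $Z$.** Choose rounds $n=t_1<\dots<t_J=\lceil n\omega^{-D}\rceil$ with $t_{l+1}\lesssim t_l$ and $J\le1/\eta$. We use the event in (11) at $m_1$ and at $J$ further deterministic counts specified below. Their intersection $E$ depends only on row 3 and has probability at least $1/2$. We work on $E$, and apply Lemma 1(a) with $\lambda=\log n$.

By (iii), arm 3 always has at least $\mu(W)T_3/4-2\log n$ samples in $W\cup Z$. This exceeds $k(T_3)$ once $T_3\ge m_1$, and from then on $\widehat f_3=0$ on $Z$.

Until then its bonus is at least $F_3(m_1)\ge2\omega$, so every winner after the warm-up has bonus at least $\omega$. By (9), this period ends by round
$$t_0=\lceil(3/\omega)^{1/a}\rceil=O(n\omega^D).$$

After the warm-up, a pull of arm 3 in $H$ requires either fewer than $k(T_3)$ samples in $H$ or a bonus of at least $\omega$. So at round $t$, if $T_3\ge t_0$,
$$T_3\le M_0+2t\mu(W\cup Z)+\log n+k(T_3)+T_3^{1-a}/\omega.$$
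The last two terms sum to at most $T_3/2$. Thus $T_3\le n^{C\eta}t_l\omega^D$ through round $t_l$. Using (11) at these $J$ counts, we obtain deterministic numbers $\ell_l\gtrsim(t_l\omega^D)^{-\alpha}$ such that arm 3 has index at least $\ell_l$ on $Z$ in all rounds of $(t_0,t_l]$.

**Step 4: Arm 1 spends its bonus early.** By round $t_l$, with probability $1-o(1)$, at least $t_l/2$ contexts after the warm-up have fallen in $H$. By (9), at most $t_l/4$ winners had a bonus above $4t_l^{-a}$. So in some round the index of arm 1 on $H$, which equals its bonus minus $g$, was at most $4t_l^{-a}$. By (iv), every pull of arm 1 after round $t_l$ is then made at a count in
$$\mathcal M_l=\{m:\ g\le F_1(m)\le g+4t_l^{-a}\}.$$
Combining this with Step 3, arm 1 is pulled in $Z$ only at counts in
$$\mathcal E=[0,t_0]\ \cup\ \{m:\sigma_1(m)\ge\ell_1\}\ \cup\ \bigcup_{l<J}\{m\in\mathcal M_l:\sigma_1(m)\ge\ell_{l+1}\}\ \cup\ \mathcal M_J.$$
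This set depends only on the table and on $g$.

Over the choice of $g$, a given count lies in $\mathcal M_l$ with probability at most $4t_l^{-a}n^\alpha$. So for $\log n\le N\le2n$, (9) gives
$$\mathbb E_g|\mathcal E\cap[0,N]|\lesssim\min\{N,t_0\}+N^{1-a}(n\omega^D)^\alpha+\max_lN^{1-a}(t_l\omega^D)^\alpha t_l^{-a}n^\alpha+Nt_J^{-a}n^\alpha.$$
Each term is $\lesssim N^\kappa n^{Da_0+2(\alpha-a)}\omega^{aD}$. To see this, use $\min\{N,t_0\}\le N^\kappa t_0^{Da_0}$, together with $a\le Da_0$, $\alpha\ge a-\eta$ and $1\le t_l\omega^D\le2n$. Since $\mu(Z)\lesssim n^{-\alpha D}$,
$$\mu(Z)\,\mathbb E_g|\mathcal E\cap[0,N]|\lesssim N^\kappa\,n^{-D(a+ab-a_0)+(2-D)(\alpha-a)}.$$

For $D\ge2$, the exponent is at most $-D(a+ab-a_0)+O(\eta)$, which is negative for small $\eta$ by (1). For $D=1$, it is at most $2/3-2a-ab+O(\eta)$, which is negative for small $\eta$ because $a>(\sqrt{22}-2)/9$. So for some $c>0$,
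$$\mu(Z)\,\mathbb E_g|\mathcal E\cap[0,N]|\le N^\kappa n^{-c}.\tag{12}$$

**Step 5: Arm 1 stays hidden.** In Case I, let $\mathcal E$ contain all counts and let $E$ be the sure event. Then (12) holds directly, since $\alpha=a_0+\eta$.

By (ii), the expected number of pulls of arm 1 in $Z$ at counts in $\mathcal E\cap[0,N]$ is at most $|\mathcal E\cap[0,N]|\,\mu(Z)/\mu(H)$. By (12) and Markov's inequality, with probability $1-o(1)$ this number is below $N^\kappa n^{-c/2}$ for every power of two $N\in[\log n,2n]$.

On the event in (10), property (iv) shows that $T_1$ never exceeds $n$. If $E$ also holds, then $S_++S_-=0$ until $T_1$ is polynomially large in $n$, and $S_++S_-=o(k(T_1))$ afterwards. So arm 1 stays hidden forever and is pulled finitely often. Every later context in $Z_+$ costs $g$.

The rows are independent, so this has probability at least $q/2-o(1)$. For a deterministic table, $E$ and the event in (10) are certain, and the probability is $1-o(1)$. Some fixed value of $g$ does at least as well as the average. ∎

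## Contextual Bandits on Manifolds

The proof of Theorem 2 uses $D$ only as the exponent in Assumption 3. Suppose that $\mu$ has a density bounded below on a compact smooth $d$-dimensional submanifold. Then Assumption 3 holds with exponent $d$ (see Reeve, Mellor and Brown 2018). So Theorem 2 holds with $d$ in place of $D$, provided that $k(n)$ and the table are set using $d$.

## Related Works

Nonparametric bandits with covariates go back to Yang and Zhu (2002). Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) established the minimax rates using partitions of the context space.

Algorithm 1, with the bonus in Remark 1, is due to Guan and Jiang (2018). Reeve, Mellor and Brown (2018) and Zhao et al. (2025) obtain near-minimax regret with nearest neighbours by including the local neighbour radius in the bonus. Our negative results do not affect those algorithms. Zhao et al. note that Guan and Jiang's bonus is constant in the context and does not adapt to gaps, but they quote its $\widetilde O(T^{\frac{1+D}{2+D}})$ bound as established. We know of no earlier counterexample.

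Chen, Frazier and Kempe (2018) and Agrawal and Tulabandhula (2020) study payments set without seeing the context, and bound both the regret and the total payment. Their models are linear, and their payments may use the whole history. The zero bonus gives a greedy algorithm, whose success and failure are studied by Bastani, Bayati and Khosravi (2021) and by Slivkins, Xu and Zuo (2025).

Our table borrows two ideas. Random multiples of a confidence width appear in Vaswani et al. (2020). The $1/y$ tail imitates inverse gap weighting (Abe and Long 1999; Foster and Rakhlin 2020). Both methods draw fresh randomness in every round, whereas a count-only bonus cannot change until its arm is pulled. The running minima in Theorem 3 resemble the prevailing charge of Weber (1992).

## Conclusion

A count-only bonus can make $k$NN-UCB learn, but a common decreasing one cannot. With two arms, a heavy-tailed table attains the minimax rate. With three or more arms and $D\ge2$, the threshold for the budget exponent is $1-1/(1+\sqrt{D^2+3D+3})$, and our table attains this exponent for both budget and regret.

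We have not determined the threshold for $D=1$ and $K\ge3$. Our lower bound is also specific to $k(n)=\lfloor n^{2/(2+D)}\rfloor$, and it does not exclude a table that achieves smaller regret by paying a larger budget.

## References

- Abe, N., and Long, P. 1999. Associative reinforcement learning using linear probabilistic concepts. *ICML*.
- Agrawal, P., and Tulabandhula, T. 2020. Incentivising exploration and recommendations for contextual bandits with payments. arXiv:2001.07853.
- Bastani, H.; Bayati, M.; and Khosravi, K. 2021. Mostly exploration-free algorithms for contextual bandits. *Management Science*.
- Chen, B.; Frazier, P.; and Kempe, D. 2018. Incentivizing exploration by heterogeneous users. *COLT*.
- Foster, D., and Rakhlin, A. 2020. Beyond UCB: Optimal and efficient contextual bandits with regression oracles. *ICML*.
- Guan, M., and Jiang, H. 2018. Nonparametric stochastic contextual bandits. *AAAI*. arXiv:1801.01750.
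- Perchet, V., and Rigollet, P. 2013. The multi-armed bandit problem with covariates. *Annals of Statistics*.
- Reeve, H.; Mellor, J.; and Brown, G. 2018. The k-nearest neighbour UCB algorithm for multi-armed bandits with covariates. *ALT*.
- Rigollet, P., and Zeevi, A. 2010. Nonparametric bandits with covariates. *COLT*.
- Slivkins, A.; Xu, Y.; and Zuo, S. 2025. Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure. arXiv:2503.04010.
- Vaswani, S.; Mehrabian, A.; Durand, A.; and Kveton, B. 2020. Old dog learns new tricks: Randomized UCB for bandit problems. *AISTATS*.
- Weber, R. 1992. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*.
- Yang, Y., and Zhu, D. 2002. Randomized allocation with nonparametric estimation for a multi-armed bandit problem with covariates. *Annals of Statistics*.
- Zhao, P.; Fan, R.; Wang, S.; Shen, L.; Zhang, Q.; Ke, Z.; and Zheng, T. 2025. Contextual bandits for unbounded context distributions. *ICML*.
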